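\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\qt}{\mathcal{QT}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Quasi-optimal rational Krylov projection\\
for matrix equations on Banach spaces}
\author{Claude}
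\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Sylvester equations $AX+XB+C=0$, where $A$ and $B$ are bounded
operators on complex Banach spaces and $C$ has finite rank $d$. Such equations
determine the correction part of quasi-Toeplitz solutions. In applications to
Markov chains the underlying space is $\ell^\infty$, where the orthogonality
condition of the Galerkin method has no meaning.

We prove that, whenever $A$ and $-B$ have disjoint spectra, the rational Krylov
subspaces generated by $C$ admit oblique projections for which the projected
equation is uniquely solvable and quasi-optimal in the operator norm. The
constant is a polynomial in $d$ and in the condition number of the equation. It
has no further dependence on the Banach spaces, the poles, the number of steps,
or the shape of the spectra. An analogous result holds for Stein equations whose
coefficients have spectral radius less than one. The projections are built from
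pseudospectral information, by moving the spurious Ritz values to Fekete points.
We show that a power of $d$ is unavoidable in $\ell^p$ for $p\neq2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about projection methods for the Sylvester and Stein equations
\begin{equation}\label{eq:eqs}
  AX+XB+C=0,\qquad MXN+X+C=0,
\end{equation}
when the coefficients are bounded operators on complex Banach spaces and $C$ has
finite rank $d$.

The question comes from Robol's work \cite{robol} on semi-infinite
quasi-Toeplitz matrices. There the solution is split into a Toeplitz part,
obtained from the symbols, and a compact correction, which solves an equation of
the same form with a constant term of low numerical rank. Two methods are
proposed for the correction. The ADI iteration works in every $\ell^p$, but is
sensitive to its parameters. Galerkin projection on rational Krylov subspaces is
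more robust, and is much faster in the queueing example of \cite{robol}, but is
confined to $p=2$. As noted in \cite[Section~5.2]{robol}, this is a real
obstruction: the Newton steps for quasi-birth-and-death processes are posed in
$\ell^\infty$ \cite{restarts,bmm}, and need not make sense in $\ell^2$.

A projection method outside Hilbert spaces meets two difficulties. All the
projections onto a $k$-dimensional subspace of $\ell^\infty$ may have norm at
least of order $\sqrt k$. Moreover, a bounded projection can still produce Ritz
values far from the spectrum, and make the projected equation singular.

We overcome both. Assume that $\sigma(A)\cap\sigma(-B)=\emptyset$, and let
$\kappa$ be the condition number of the Sylvester equation. Let $\cV$ and $\cV'$
be the rational Krylov subspaces generated by the columns and by the rows of
$C$, with any admissible poles and after any number of steps.
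Theorem~\ref{thm:sylv} provides a projected Sylvester equation whose solution
$X_\Pi\in\cV\otimes\cV'$ satisfies, in the operator norm,
\begin{equation}\label{eq:intro}
  \norm{X-X_\Pi}\le \mathrm{const}\cdot(d\kappa)^{33}
  \min_{Y\in\cV\otimes\cV'}\norm{X-Y},
\end{equation}
with an absolute constant. The residual is quasi-minimal as well. In particular,
up to this factor, projection is at least as accurate as ADI with the same poles
in every $\ell^p$, $1\le p\le\infty$. The two spectra may be nested or interlaced
in any way.

The estimate rests on Theorem~\ref{thm:main}, which concerns a single operator.
If $\norm A\le1$ and $0<\eps\le1$, every rational Krylov subspace of block size
$d$ carries a compression of $A$ whose eigenvalues all lie in the
$\eps$-pseudospectrum of $A$, and whose resolvent outside this set is bounded by
a polynomial in $d/\eps$. Section~\ref{sec:examples} shows that a loss of
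polynomial order is necessary in this theorem, both in $1/\eps$ and, for
$\ell^p$ with $p\ne2$, in $d$.

The exponents are large, and we have not optimized them. The projections are
oblique, and their construction needs contours on which the resolvent is known
to be bounded. We work in exact arithmetic and make no claim about cost or
practical performance.

\subsection{Related work}

The convergence theory of rational Krylov methods for \eqref{eq:eqs} has been
developed in Hilbert spaces \cite{simoncini,dks}. The closest predecessor of
\eqref{eq:intro} is Beckermann's comparison of the Galerkin and ADI residuals
\cite{beckermann}, which requires the fields of values of $A$ and $-B$ to be
disjoint. An $\ell^2$ version is stated in \cite[Section~3.3]{robol}.
Minimal residual methods \cite{lin} are quasi-optimal by definition, but they
replace the small Sylvester equation by an optimization problem, and they yield
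no reduced operator. Outside Hilbert spaces they are also nonlinear \cite{muga}.

Changing the projection amounts to a low-rank modification of the Arnoldi
matrix. Such modifications are studied in \cite{fls} for matrix functions. Lund
and Palitta \cite{lund} use them for Lyapunov equations, and prove solvability
for the harmonic modification when the field of values lies in the left
half-plane. For general matrices the Ritz values of the Arnoldi process can be
arbitrary \cite{dtm}. The pseudospectra of the \emph{rectangular} Arnoldi matrix,
in contrast, are contained in those of $A$ \cite{toh}. Theorem~\ref{thm:main}
produces a square matrix with this property at a prescribed level, up to a
polynomial loss, in any Banach space.

The proof combines several known ideas. Gaussian randomization is used in
\cite{banks} to control pseudospectra, and in \cite{shao} to stabilize the
Rayleigh--Ritz procedure. Relocating unwanted eigenvalues through their invariant
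subspace is partial pole assignment \cite{saad}. The new eigenvalues are selected
by Fekete's maximal determinant principle \cite{fekete}, known in linear algebra
as the maximal volume principle \cite{gtz}. What makes the combination work is
that the spurious invariant subspace has bounded dimension, and that its vectors
can be recovered from their residuals by a contour integral
(Lemma~\ref{lem:spurious}).

\section{Projection methods in Banach spaces}

\subsection{Preliminaries and notation}

All Banach spaces are complex and nonzero, and all operators are bounded.
Subspaces carry the inherited norm, and linear maps the operator norm. We write
$z-A$ for $zI-A$, and $B^*$ for the Banach adjoint, so that $B^*\phi=\phi B$ for
a functional (row vector) $\phi$. The notation $x\lesssim y$ means $x\le cy$ for
an absolute constant $c$.

Set $\tau_A(z):=\norm{(z-A)^{-1}}^{-1}$, with $\tau_A=0$ on $\sigma(A)$. By the
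Neumann series, $\tau_A$ is $1$-Lipschitz, and $\tau_A(z)\ge|z|-\norm A$. The
\emph{$\eps$-pseudospectrum} of $A$ is
\[
  \sigma_\eps(A):=\{z\in\C\ |\ \tau_A(z)<\eps\}.
\]
It coincides with $\sigma_\eps(A^*)$. The boundary of a finite union of closed
squares from a grid is always oriented as the sum of the positively oriented
boundaries of the squares.

We use three classical facts. The first two can be found in \cite{woj}.
\begin{itemize}
\item \emph{Auerbach's lemma.} A finite-dimensional normed space has a basis of
unit vectors whose coordinate functionals have norm one.
\item \emph{The Kadec--Snobar theorem.} An $n$-dimensional subspace of a Banach
space is the range of a projection of norm at most $\sqrt n$.
\item \emph{Gaussian matrices.} Let $G$ be a $\nu\times d$ matrix, $\nu\ge d$,
with independent standard complex Gaussian entries. Then
$\mathbb E\norm G_2\lesssim\sqrt\nu$ \cite{vershynin}. If $\nu=d$, then
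$d\,\sigma_{\min}(G)^2$ is exponentially distributed with mean one
\cite{edelman}, and so $\mathbb E\norm{G^{-1}}_2=\sqrt{\pi d}$.
\end{itemize}

\subsection{Krylov pairs and residuals}\label{sec:pairs}

Only one feature of rational Krylov subspaces will be needed.

\begin{definition}
Let $A$ be an operator on $\cX$. Two finite-dimensional subspaces $\cV,\cW$ of
$\cX$ form a \emph{Krylov pair} for $A$ if $\cV+A\cV\subseteq\cW$. The
\emph{defect} of the pair is $\dim\cW-\dim\cV$.
\end{definition}

For a block $U$ of $d$ vectors, let
$\mathcal K_m(A,U):=\mathrm{span}(U,AU,\dots,A^{m-1}U)$. If $q$ is a polynomial of
degree at most $m$ with no zeros in $\sigma(A)$, then
\begin{equation}\label{eq:rk}
  \cV=q(A)^{-1}\mathcal K_m(A,U),\qquad \cW=q(A)^{-1}\mathcal K_{m+1}(A,U)
\end{equation}
is a Krylov pair of defect at most $d$, and $\cW$ contains the columns of $U$.
An arbitrary subspace $\cV$ of dimension $k$ belongs to a Krylov pair of defect
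at most $k$.

Fix a Krylov pair, and put $\cV_z:=(z-A)\cV$ and $\cV_\infty:=\cV$. For a
projection $\Pi$ of $\cW$ onto $\cV$, define the \emph{compression} and the
\emph{residual map}
\[
  A_\Pi:=\Pi A|_{\cV},\qquad
  R_\Pi(z):=I-(z-A)(z-A_\Pi)^{-1}\Pi\quad(z\notin\sigma(A_\Pi)).
\]
Thus $R_\Pi(z)w\in\cW$ is the residual of the projection method for the system
$(z-A)x=w$. Note that $\Pi$ is defined on $\cW$ only. This is how the first of
the two difficulties above is avoided.

\begin{lemma}\label{lem:res}
Let $\cS:=\ker\Pi$.
\begin{enumerate}
\item[(i)] If $z\notin\sigma(A_\Pi)$, then $\cW=\cS\oplus\cV_z$, and $R_\Pi(z)$ is
the projection onto $\cS$ along $\cV_z$. In particular,
$R_\Pi(z)Av=zR_\Pi(z)v$ for $v\in\cV$.
\item[(ii)] If $z\notin\sigma(A)$ and $\cS\cap\cV_z=\{0\}$, then
$z\notin\sigma(A_\Pi)$.
\item[(iii)] $R_\Pi$ is rational. It is holomorphic outside $\sigma(A_\Pi)$,
including at infinity, where $R_\Pi(\infty)=I-\Pi$.
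\item[(iv)] If $z\notin\sigma(A)\cup\sigma(A_\Pi)$, then
$(z-A_\Pi)^{-1}\Pi=(z-A)^{-1}(I-R_\Pi(z))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $\Pi(z-A)|_{\cV}=z-A_\Pi$ gives (ii). It also shows that $R_\Pi(z)$
has range in $\cS$ and vanishes on $\cV_z$. Since $I-R_\Pi(z)$ has range in
$\cV_z$ and vanishes on $\cS$, we obtain (i). Claim (iii) follows from
$R_\Pi(z)=(I-\Pi)+(I-\Pi)A(z-A_\Pi)^{-1}\Pi$, and (iv) restates the definition.
\end{proof}

\section{Projections without spurious Ritz values}\label{sec:main}

This section proves the following result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ with the following property. Let $A$ be an
operator on a complex Banach space with $\norm A\le1$, let $0<\eps\le1$, and let
$(\cV,\cW)$ be a Krylov pair for $A$ of defect at most $d$, where $d\ge1$. Then
there is a projection $\Pi$ of $\cW$ onto $\cV$ such that
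$\sigma(A_\Pi)\subseteq\sigma_\eps(A)$ and
\[
  \norm{R_\Pi(z)}\le\gamma\,(d/\eps)^{15}
  \qquad\text{for all } z\in(\C\cup\{\infty\})\setminus\sigma_\eps(A).
\]
\end{theorem}

Parts (iv) and (i) of Lemma~\ref{lem:res} turn this into a resolvent bound and a
quasi-optimality statement for all shifts at once.

\begin{corollary}\label{cor:main}
For the projection of Theorem~\ref{thm:main}, every
$z\in\C\setminus\sigma_\eps(A)$ and every $w\in\cW$,
\begin{align}
  \norm{(z-A_\Pi)^{-1}\Pi}&\le\norm{(z-A)^{-1}}\,\bigl(1+\gamma(d/\eps)^{15}\bigr),
  \label{eq:resolvent}\\
  \norm{R_\Pi(z)w}&\le\gamma(d/\eps)^{15}\min_{v\in\cV}\norm{w-(z-A)v}.\notag
\end{align}
\end{corollary}

The proof has three steps.
\begin{itemize}
\item In Section~\ref{sec:random} we draw a preliminary projection at random. Its
residual map is bounded on average along two contours, but it may have spurious
Ritz values.
\item In Section~\ref{sec:spurious} we bound the number of spurious Ritz values
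and represent their invariant subspace by a contour integral.
\item In Section~\ref{sec:fekete} we move them onto the inner contour, and leave
the other Ritz values where they are.
\end{itemize}

If the defect is zero, $\Pi=I$ has the required properties. We may therefore
assume that the defect equals $d$, and we set $t:=d/\eps\ge1$.

To define the contours, take a square grid of mesh $\delta:=\eps/10$. Let $D_0$
be the union of the closed squares that meet $\C\setminus\sigma_\eps(A)$. For
$j=1,2$, let $D_j$ be the union of the closed squares that meet $D_{j-1}$. Put
\[
  \Omega:=\C\setminus D_2,\quad \Omega':=\C\setminus D_1,\quad
  \Gamma:=\partial\Omega,\quad \Gamma':=\partial\Omega'.
\]
Every point of $D_2$ is within $3\sqrt2\,\delta<\eps/2$ of
$\C\setminus\sigma_\eps(A)$. Hence $\sigma(A)\subseteq\Omega$ and
\begin{equation}\label{eq:gridres}
  \norm{(z-A)^{-1}}\le2/\eps\qquad(z\in\Gamma\cup\Gamma').
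\end{equation}
Disjoint closed squares are at distance at least $\delta$, so
\begin{equation}\label{eq:griddist}
  \dist(\overline\Omega,\C\setminus\Omega')\ge\delta,\qquad
  \dist(\overline{\Omega'},\C\setminus\sigma_\eps(A))\ge\delta.
\end{equation}
Both contours lie in the disc $|z|\le2$. They therefore consist of
$O(\eps^{-2})$ edges of the grid, and have length $O(\eps^{-1})$, whatever the
shape of the spectrum.

\subsection{A random preliminary projection}\label{sec:random}

A Gaussian vector spread over all of $\cW$ would bring in the dimension of $\cW$.
We randomize instead over a set of vectors whose size depends on $t$ only. Below,
$\C^\nu$ carries the Euclidean norm.

\begin{lemma}\label{lem:frame}
There are an integer $\nu$ with $d\le\nu\lesssim t^2$ and a linear map
$J:\C^\nu\to\cW$ with $\norm J\le\sqrt\nu$ such that the following holds. For
every $z\in\Gamma\cup\Gamma'\cup\{\infty\}$ and $w\in\cW$ there is $c\in\C^\nu$
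with
\[
  w-Jc\in\cV_z,\qquad \norm c_2\le2\sqrt d\,\norm w.
\]
\end{lemma}

\begin{proof}
Choose $O(d\eps^{-2})$ nodes on $\Gamma\cup\Gamma'$ so that every point of the
contours is within $\eps/(4d+4)$ of a node, and add $\infty$ as a further node.
For each node $\xi$, the quotient $\cW/\cV_\xi$ has dimension $d$. Lift an
Auerbach basis of it to unit vectors $e_{\xi,1},\dots,e_{\xi,d}\in\cW$. Let $J$
have all these vectors as its columns. Then $\nu\lesssim t^2$ and
$\norm J\le\sqrt\nu$.

For each node $\xi$, every $w\in\cW$ can be written as
\[
  w=\sum_{l=1}^d c_le_{\xi,l}+y,\qquad |c_l|\le\norm w,\quad y\in\cV_\xi,\quad
  \norm y\le(d+1)\norm w.
\]
This settles $z=\infty$. For finite $z$, take a nearest finite node $\xi$ and
write $y=(\xi-A)v$. By \eqref{eq:gridres}, $\norm v\le2(d+1)\norm w/\eps$.
Therefore $y=(z-A)v+w'$, where $w':=(\xi-z)v$ belongs to $\cW$ and has norm at
most $\norm w/2$. Repeating the decomposition with $w'$ and summing the geometric
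series, we get $w\in\sum_l\tilde c_le_{\xi,l}+\cV_z$ with
$|\tilde c_l|\le2\norm w$.
\end{proof}

\begin{lemma}\label{lem:random}
There is a projection $\Pi_0$ of $\cW$ onto $\cV$ such that $A_{\Pi_0}$ has no
eigenvalue on $\Gamma\cup\Gamma'$ and
\begin{equation}\label{eq:prelim}
  \int_{\Gamma\cup\Gamma'}\norm{R_{\Pi_0}(z)}\,|dz|\lesssim t^3,\qquad
  \norm{R_{\Pi_0}(\infty)}\lesssim t^3.
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be a $\nu\times d$ standard complex Gaussian matrix, and let $\cS_0$ be
the range of $JG$. For $z\in\Gamma\cup\Gamma'\cup\{\infty\}$, the subspace
$J^{-1}(\cV_z)$ has codimension $d$ in $\C^\nu$, by Lemma~\ref{lem:frame}. Let the
columns of $O_z$ be an orthonormal basis of its orthogonal complement. Then
$G_z:=O_z^*G$ is a $d\times d$ standard complex Gaussian matrix.

Suppose that $G_z$ is invertible, and take $w$ and $c$ as in
Lemma~\ref{lem:frame}. The vector $c-GG_z^{-1}O_z^*c$ is annihilated by $O_z^*$,
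so
\[
  w-JGG_z^{-1}O_z^*c\in\cV_z.
\]
Since $\dim\cS_0\le d$, it follows that $\cW=\cS_0\oplus\cV_z$. The projection
onto $\cS_0$ along $\cV_z$ has norm at most
\begin{equation}\label{eq:gaussbound}
  2\sqrt{d\nu}\,\norm G_2\,\norm{G_z^{-1}}_2.
\end{equation}
By Fubini's theorem and Markov's inequality, with probability at least $1/2$ we
have simultaneously
\[
  \norm G_2\lesssim\sqrt\nu,\qquad \norm{G_\infty^{-1}}_2\lesssim\sqrt d,\qquad
  \int_{\Gamma\cup\Gamma'}\norm{G_z^{-1}}_2\,|dz|\lesssim\sqrt d/\eps.
\]
Fix such a $G$, and let $\Pi_0$ be the projection onto $\cV$ along $\cS_0$. By
Lemma~\ref{lem:res}, \eqref{eq:gaussbound} bounds $\norm{R_{\Pi_0}(z)}$. Both
quantities in \eqref{eq:prelim} are thus $O(d\nu/\eps)=O(t^3)$.

A rational function that is integrable along the contours has no pole on them. By
Lemma~\ref{lem:res}(iv), the resolvent of $A_{\Pi_0}$ has no pole on them either.
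\end{proof}

From now on we write $A_0:=A_{\Pi_0}$, $R_0:=R_{\Pi_0}$ and $\cS_0=\ker\Pi_0$.

\subsection{The spurious invariant subspace}\label{sec:spurious}

Let $\cU\subseteq\cV$ be the sum of the generalized eigenspaces of $A_0$ for the
eigenvalues outside $\overline\Omega$, and let $n:=\dim\cU$.

\begin{lemma}\label{lem:spurious}
Every $u\in\cU$ satisfies
\begin{equation}\label{eq:rep}
  u=\frac1{2\pi i}\int_\Gamma(z-A)^{-1}R_0(z)u\,dz.
\end{equation}
Moreover, $n\lesssim t^8$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:res}(iv), for $z\in\Gamma$,
\[
  (z-A_0)^{-1}u=(z-A)^{-1}u-(z-A)^{-1}R_0(z)u.
\]
The left-hand side extends holomorphically to a neighbourhood of
$\overline\Omega$, so its integral over $\Gamma$ vanishes. The first term on the
right integrates to $2\pi i\,u$, because $\sigma(A)\subseteq\Omega$. This proves
\eqref{eq:rep}.

Let $Q$ be a projection of $\cX$ onto $\cU$ with $\norm Q\le\sqrt n$. Apply $Q$
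to \eqref{eq:rep} and take traces on $\cU$:
\[
  n=\frac1{2\pi i}\int_\Gamma\tr\bigl(Q(z-A)^{-1}R_0(z)|_{\cU}\bigr)\,dz.
\]
The map under the trace has rank at most $d$. It has at most $d$ nonzero
eigenvalues, so its trace is bounded by $d$ times its norm. By
\eqref{eq:gridres} and \eqref{eq:prelim},
$n\lesssim d\sqrt n\,\eps^{-1}t^3=\sqrt n\,t^4$.
\end{proof}

\subsection{Moving the spurious Ritz values}\label{sec:fekete}

Formula \eqref{eq:rep} identifies $\cU$ with a space of functions on $\Gamma$, on
which $A$ acts as multiplication by $z$. We interpolate in this space at Fekete
points.

\begin{lemma}\label{lem:fekete}
There are points $\theta_1,\dots,\theta_n\in\Gamma$, functionals
$y_1,\dots,y_n\in\cS_0^*$ of norm one, and a basis $u_1,\dots,u_n$ of $\cU$, such
that
\[
  y_i(R_0(\theta_i)u_j)=\delta_{ij},\qquad \norm{u_j}\lesssim\eps^{-2}.
\]
\end{lemma}

\begin{proof}
Consider the functionals $u\mapsto y(R_0(\theta)u)$ on $\cU$, where
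$\theta\in\Gamma$ and $y\in\cS_0^*$ has norm one. They form a compact set. By
\eqref{eq:rep}, no nonzero vector is annihilated by all of them, so they span
$\cU^*$. Choose $n$ of them whose determinant, in a fixed basis, has maximal
modulus. This maximum is positive. Let $u_1,\dots,u_n$ be the dual basis.

Replacing the $j$-th chosen functional by the one associated with $(\theta,y)$
multiplies the determinant by $y(R_0(\theta)u_j)$. By maximality, this number has
modulus at most one. Hence $\norm{R_0(\theta)u_j}\le1$ for all $\theta\in\Gamma$.
The bound on $\norm{u_j}$ now follows from \eqref{eq:rep}, \eqref{eq:gridres} and
the bound on the length of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\begin{equation}\label{eq:Pi}
  \Pi w:=\Pi_0w+\sum_{j=1}^n y_j\bigl((I-\Pi_0)w\bigr)\,u_j,\qquad w\in\cW.
\end{equation}
This map takes values in $\cV$ and is the identity on $\cV$, so it is a
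projection onto $\cV$.

We first locate the eigenvalues of $A_\Pi$. Put
$\ell_i(w):=y_i(R_0(\theta_i)w)$ for $w\in\cW$. Then $\ell_i(u_j)=\delta_{ij}$,
and $\ell_i=y_i$ on $\cS_0$. Checking separately on $\cU$ and on $\cS_0$, we find
\[
  \Pi w=\sum_{i=1}^n\ell_i(w)u_i\qquad(w\in\cU\oplus\cS_0).
\]
The vector $Au_j=A_0u_j+(I-\Pi_0)Au_j$ belongs to $\cU\oplus\cS_0$, and
Lemma~\ref{lem:res}(i) gives $\ell_i(Au_j)=\theta_i\ell_i(u_j)$. Therefore
\begin{equation}\label{eq:eig}
  A_\Pi u_j=\theta_ju_j,\qquad j=1,\dots,n.
\end{equation}
By \eqref{eq:Pi}, the range of $A_\Pi-A_0$ lies in $\cU$. So $A_\Pi$ and $A_0$
induce the same map on $\cV/\cU$, and the eigenvalues of that map lie in
$\Omega$. We conclude that
$\sigma(A_\Pi)\subseteq\overline\Omega\subseteq\sigma_\eps(A)$.

Next we bound the residual map on the outer contour. For $s\in\cS_0$ and
$z\in\Gamma'$, equations \eqref{eq:Pi} and \eqref{eq:eig} give
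\[
  R_\Pi(z)s=s-(z-A)\sum_{j=1}^n\frac{y_j(s)}{z-\theta_j}\,u_j,\qquad
  R_\Pi(\infty)s=s-\sum_{j=1}^ny_j(s)\,u_j.
\]
Here $\norm{z-A}\le3$, and $|z-\theta_j|\ge\delta$ by \eqref{eq:griddist}. By
Lemmas~\ref{lem:spurious} and~\ref{lem:fekete},
\[
  \norm{R_\Pi(z)s}\lesssim t^8\eps^{-3}\norm s\qquad
  (z\in\Gamma'\cup\{\infty\},\ s\in\cS_0).
\]
The projections $R_\Pi(z)$ and $R_0(z)$ have the same kernel $\cV_z$, so
$R_\Pi(z)=R_\Pi(z)R_0(z)$. Since $R_0(z)$ has range $\cS_0$, \eqref{eq:prelim}
yields
\[
  \int_{\Gamma'}\norm{R_\Pi(z)}\,|dz|+\norm{R_\Pi(\infty)}
  \lesssim t^{11}\eps^{-3}.
\]

Finally, $R_\Pi$ is holomorphic outside $\overline\Omega$ and at infinity. For
$z\in\C\setminus\sigma_\eps(A)$, Cauchy's formula reads
\[
  R_\Pi(z)=R_\Pi(\infty)-\frac1{2\pi i}\int_{\Gamma'}
  \frac{R_\Pi(\xi)}{\xi-z}\,d\xi,
\]
and $|\xi-z|\ge\delta$ by \eqref{eq:griddist}. Hence
$\norm{R_\Pi(z)}\lesssim t^{11}\eps^{-4}\le t^{15}$.
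\end{proof}

\begin{remark}
Given the contours, the proof prescribes the following procedure.
\begin{enumerate}
\item Form $J$, draw $G$, and let $\Pi_0$ be the projection along the range of
$JG$. This step succeeds with probability at least $1/2$.
\item Compute the invariant subspace $\cU$ of $A_0$ for the eigenvalues outside
$\overline\Omega$.
\item Select the pairs $(\theta_j,y_j)$ and return \eqref{eq:Pi}.
\end{enumerate}
In the last step a global maximum is not needed. It is enough that the
determinant is nonzero and that no exchange of a single pair increases its
modulus by more than a factor two. All the steps use only the norm of $\cW$ and
the map $A:\cV\to\cW$.
\end{remark}

\section{Solution of linear matrix equations}

\subsection{Sylvester equations}

Let $A$ act on $\cX$ and $B$ on $\cY$, with
$\sigma(A)\cap\sigma(-B)=\emptyset$. By the Sylvester--Rosenblum theorem
\cite{bhatia}, the map $\cL(X):=AX+XB$ is invertible on the space of operators
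from $\cY$ to $\cX$. The \emph{condition number} of the equation is
\[
  \kappa:=(\norm A+\norm B)\,\norm{\cL^{-1}}\ge1.
\]
For $w\in\cX$ and $\phi\in\cY^*$ we identify $w\otimes\phi$ with the operator
$y\mapsto\phi(y)w$.

Let $(\cV,\cW)$ and $(\cV',\cW')$ be Krylov pairs for $A$ and $B^*$, with
projections $\Pi$ and $\Pi'$, and let $C\in\cW\otimes\cW'$. If $C$ has rank $d$,
this holds with defects at most $d$ for the pairs \eqref{eq:rk} generated by its
two factors. We look for $X_\Pi\in\cV\otimes\cV'$ such that
\begin{equation}\label{eq:proj}
  (\Pi\otimes\Pi')\bigl(\cL(X_\Pi)+C\bigr)=0.
\end{equation}
In bases of $\cV$ and $\cV'$, this is a Sylvester equation of size
$\dim\cV\times\dim\cV'$. Its coefficients are the matrix of $A_\Pi$ and the
transpose of the matrix of $B':=(B^*)_{\Pi'}$.

For linear maps $F:\cW\to\cV$ and $F':\cW'\to\cV'$ we have
\begin{equation}\label{eq:tensor}
  \norm{(F\otimes F')Z}\le\norm F\,\norm{F'}\,\norm Z\qquad(Z\in\cW\otimes\cW').
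\end{equation}
Indeed, $(F\otimes I)Z=FZ$, and the adjoint of $(I\otimes F')Z$ is $F'Z^*$.

The next lemma is an operator form of an inequality of Varah \cite{varah}.

\begin{lemma}\label{lem:sep}
If $\eta:=1/(2\norm{\cL^{-1}})$, then
$\sigma_\eta(A)\cap\sigma_\eta(-B)=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $z$ lies in both sets. If $z\in\sigma(A)$, recall that the resolvent
of $-B$ is holomorphic near $\sigma(A)$. By the maximum principle we may replace
$z$ by a point of $\partial\sigma(A)$ that still lies in $\sigma_\eta(-B)$. If
$z\in\sigma(-B)$, we may likewise assume that $z\in\partial\sigma(-B)$.

Boundary points of the spectrum are approximate eigenvalues. In all cases there
are therefore unit vectors $w\in\cX$ and $\phi\in\cY^*$ with
$\norm{(A-z)w}<\eta$ and $\norm{(B^*+z)\phi}<\eta$. Then
\[
  \cL(w\otimes\phi)=(A-z)w\otimes\phi+w\otimes(B^*+z)\phi
\]
has norm less than $2\eta$, whereas $\norm{w\otimes\phi}=1$. This contradicts the
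definition of $\eta$.
\end{proof}

\begin{theorem}\label{thm:sylv}
Let $A$ and $B$ be operators on complex Banach spaces with
$\sigma(A)\cap\sigma(-B)=\emptyset$. Let $(\cV,\cW)$ and $(\cV',\cW')$ be Krylov
pairs for $A$ and $B^*$ of defect at most $d$, where $d\ge1$. Then there are
projections $\Pi,\Pi'$ and a constant $K\lesssim(d\kappa)^{33}$ with the
following property. For every $C\in\cW\otimes\cW'$, equation \eqref{eq:proj} has
a unique solution $X_\Pi$. If $\cL(X)+C=0$, then for all $Y\in\cV\otimes\cV'$
\begin{equation}\label{eq:cea}
  \norm{X-X_\Pi}\le K\norm{X-Y},\qquad
  \norm{\cL(X_\Pi)+C}\le K\norm{\cL(Y)+C}.
\end{equation}
\end{theorem}

\begin{proof}
Scale the equation so that $\norm A+\norm B=1$. Then $\norm{\cL}\le1$ and
$\norm{\cL^{-1}}=\kappa$. Put $\eps:=1/(4\kappa)$, and let $\Pi$ and $\Pi'$ be
the projections that Theorem~\ref{thm:main} gives for $A$ and for $-B^*$.

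In a grid of mesh $\eps/2$, let $\Delta$ be the union of the closed squares that
meet $\sigma_\eps(A)$. The interior of $\Delta$ contains $\sigma_\eps(A)$. Since
$\tau_A$ is $1$-Lipschitz, $\Delta\subseteq\sigma_{2\eps}(A)$, and so $\Delta$ is
disjoint from $\sigma_\eps(-B)$ by Lemma~\ref{lem:sep}. The length of
$\partial\Delta$ is $O(\kappa)$.

It follows that $\sigma(A_\Pi)$ lies in the interior of $\Delta$ and
$\sigma(-B')$ lies outside $\Delta$. Hence the operator
$\cL_0:=A_\Pi\otimes I+I\otimes B'$ on $\cV\otimes\cV'$ is invertible, and
\eqref{eq:proj} has a unique solution. Rosenblum's integral formula \cite{bhatia}
gives
\[
  \cL_0^{-1}(\Pi\otimes\Pi')=\frac1{2\pi i}\int_{\partial\Delta}
  \bigl((z-A_\Pi)^{-1}\Pi\bigr)\otimes\bigl((z+B')^{-1}\Pi'\bigr)\,dz.
\]
The contour avoids both $\eps$-pseudospectra. By \eqref{eq:resolvent}, each
factor in the integrand has norm $O(\kappa(d\kappa)^{15})$. By \eqref{eq:tensor},
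\[
  K_0:=\norm{\cL_0^{-1}(\Pi\otimes\Pi')}\lesssim\kappa^3(d\kappa)^{30}.
\]

Let $Y\in\cV\otimes\cV'$. Its residual $\cL(Y)+C$ belongs to $\cW\otimes\cW'$, and
\eqref{eq:proj} implies $(\Pi\otimes\Pi')(\cL(Y)+C)=\cL_0(Y-X_\Pi)$. Therefore
\begin{equation}\label{eq:stab}
  \norm{Y-X_\Pi}\le K_0\norm{\cL(Y)+C}\le K_0\norm{\cL}\,\norm{Y-X}.
\end{equation}
The triangle inequality gives both estimates in \eqref{eq:cea}, with
$K=1+K_0\norm{\cL}$.
\end{proof}

\subsection{Quasi-Toeplitz coefficients and comparison with ADI}

For $1\le p\le\infty$, the class $\qt_p$ consists of the operators $T(a)+E$ on
$\ell^p$, where $T(a)=[a_{j-i}]_{i,j\ge1}$ has an absolutely summable symbol
$a(z)=\sum_ja_jz^j$ and $E$ is compact. Let $A,B,C\in\qt_p$ have symbols $a,b,c$,
and assume $\sigma(A)\cap\sigma(-B)=\emptyset$. As shown in
\cite[Section~3.1]{robol}, $a+b$ does not vanish on the unit circle, and the
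solution is $X=T(x)+E_x$, where
\[
  x=-\frac c{a+b},\qquad \cL(E_x)+\hat C=0,\qquad \hat C:=C+AT(x)+T(x)B.
\]
The operator $\hat C$ is compact. It has finite rank if $a$ and $b$ are Laurent
polynomials and the three corrections have finite rank, because
$T(a)T(x)-T(ax)$ and $T(x)T(b)-T(xb)$ then have finite rank. In general $\hat C$
is replaced by an approximation of finite rank, which changes $X$ by at most
$\norm{\cL^{-1}}$ times the approximation error.

Take parameters $\alpha_j\notin\sigma(-B)$ and $\beta_j\notin\sigma(A)$, for
$j=1,\dots,m$, and put $f(z):=\prod_j(z-\alpha_j)$, $q(z):=\prod_j(z-\beta_j)$ and
$r:=f/q$. The $m$-th ADI iterate for the correction equation, started at zero, is
\cite[Section~3.2]{robol}
\[
  E^{(m)}=E_x-r(A)\,E_x\,r(-B)^{-1}.
\]

\begin{corollary}\label{cor:adi}
Let $1\le p\le\infty$, let $A,B,C\in\qt_p$ satisfy
$\sigma(A)\cap\sigma(-B)=\emptyset$, and assume that
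$\hat C=\sum_{l=1}^dw_l\otimes\phi_l$. Let $U=(w_1,\dots,w_d)$,
$\Phi=(\phi_1,\dots,\phi_d)$, and
\[
  \cV=q(A)^{-1}\mathcal K_m(A,U),\qquad
  \cV'=f(-B^*)^{-1}\mathcal K_m(B^*,\Phi).
\]
The solution $E_\Pi\in\cV\otimes\cV'$ of the correction equation projected as in
Theorem~\ref{thm:sylv} satisfies
\[
  \norm{E_x-E_\Pi}_p\lesssim(d\kappa)^{33}\norm{E_x-E^{(m)}}_p,
\]
and the same inequality holds for the residuals.
\end{corollary}

\begin{proof}
It suffices to check that $E^{(m)}\in\cV\otimes\cV'$. The polynomial
$q(\zeta)f(-\xi)-f(\zeta)q(-\xi)$ vanishes when $\zeta+\xi=0$, so it equals
$(\zeta+\xi)\sum_{0\le i,j<m}h_{ij}\zeta^i\xi^j$ for suitable $h_{ij}$. Hence
\[
  q(A)E^{(m)}f(-B)=\sum_{0\le i,j<m}h_{ij}A^i\cL(E_x)B^j
  =-\sum_{0\le i,j<m}h_{ij}A^i\hat CB^j,
\]
which proves the claim.
\end{proof}

\subsection{Stein equations}

Now let $\cL(X):=MXN+X$, where $M$ acts on $\cX$, $N$ acts on $\cY$, and both
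have spectral radius less than one. This can be arranged by rescaling whenever
the product of the two spectral radii is less than one. Define
\[
  \omega:=\max\{1,\norm M,\norm N\},\qquad
  \mu:=\max_{|z|=1}\max\bigl\{\norm{(z-M)^{-1}},\norm{(z-N)^{-1}}\bigr\}\ge1.
\]

\begin{theorem}\label{thm:stein}
Let $M$ and $N$ have spectral radius less than one. Let $(\cV,\cW)$ and
$(\cV',\cW')$ be Krylov pairs for $M$ and $N^*$ of defect at most $d$, where
$d\ge1$. Then there are projections $\Pi,\Pi'$ such that $M_\Pi$ and
$N':=(N^*)_{\Pi'}$ have spectral radius less than one, and the following holds.
For every $C\in\cW\otimes\cW'$, equation \eqref{eq:proj} has a unique solution,
which satisfies \eqref{eq:cea} with $K\lesssim(d\omega\mu)^{32}$.
\end{theorem}

\begin{proof}
By the maximum principle, both resolvents are bounded by $\mu$ for $|z|\ge1$.
Apply Theorem~\ref{thm:main} to $M/\omega$ and $N^*/\omega$, with
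$\eps:=1/(\omega\mu)$. Their $\eps$-pseudospectra lie in the open disc of radius
$1/\omega$. So $M_\Pi$ and $N'$ have spectral radius less than one, and
\eqref{eq:resolvent} gives
\[
  \norm{(z-M_\Pi)^{-1}\Pi}+\norm{(z-N')^{-1}\Pi'}\lesssim\mu(d\omega\mu)^{15}
  \qquad(|z|=1).
\]
The operator $\cL_0:=I+M_\Pi\otimes N'$ is invertible, with
\[
  \cL_0^{-1}=\sum_{j\ge0}(-1)^jM_\Pi^j\otimes(N')^j
  =\frac1{2\pi i}\int_{|z|=1}(z-M_\Pi)^{-1}\otimes(I+zN')^{-1}\,dz.
\]
By \eqref{eq:tensor},
$K_0:=\norm{\cL_0^{-1}(\Pi\otimes\Pi')}\lesssim\mu^2(d\omega\mu)^{30}$. The
inequalities \eqref{eq:stab} hold as before, and $\norm{\cL}\le2\omega^2$.
\end{proof}

\begin{remark}
Consider a Stein equation on $\ell^\infty$, such as the correction equation of a
Newton step for a quasi-birth-and-death process, with a constant term of rank
$d$. If $\norm M_\infty\norm N_\infty\le\rho^2<1$, then after rescaling
$\omega=1$ and $\mu\le1/(1-\rho)$. The constant in Theorem~\ref{thm:stein} is
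then $O((d/(1-\rho))^{32})$. No property of the equation on $\ell^2$ is required.
\end{remark}

\section{Examples}\label{sec:examples}

Two examples show that Theorem~\ref{thm:main} is of the right form, apart from
the values of the exponents. In both, $A$ is a finite matrix padded with zeros,
so that $A\in\qt_p$ for all $p$.

\subsection{Dependence on the pseudospectral level}

\begin{proposition}
Let $1\le p\le\infty$, $n\ge2$ and $\eps=4^{-n-1}$. There are $A\in\qt_p$ with
$\norm A_p=1$ and a Krylov pair of defect one for which every projection with
$\sigma(A_\Pi)\subseteq\sigma_\eps(A)$ satisfies $\norm\Pi\ge\eps^{-1/2}/8$.
\end{proposition}

\begin{proof}
Let $A=\sum_{i=1}^{n-1}e_ie_{i+1}^T$ and $v=\sum_{i=1}^n2^{1-i}e_i$. Then
$Av=v/2-2^{-n}e_n$, so $\cV=\mathrm{span}(v)$ and $\cW=\mathrm{span}(v,e_n)$ form
a Krylov pair. For $|z|\ge1/4$ we have
$\norm{(z-A)^{-1}}\le\sum_{j=1}^n4^j<1/\eps$. Hence $A_\Pi v=\theta v$ with
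$|\theta|<1/4$. It follows that $\Pi e_n=2^n(1/2-\theta)v$, whose norm is at least
$2^{n-2}=\eps^{-1/2}/8$.
\end{proof}

\subsection{Dependence on the block size}

The subspace in the next example goes back to Sobczyk \cite{sobczyk}.

\begin{proposition}
Let $1\le p\le\infty$, and let $d$ be a power of two. There are $A\in\qt_p$ with
$\norm A_p=1$ and a Krylov pair of defect $d$ such that every projection $P$ of
$\cW$ onto $\cV$ satisfies
\begin{equation}\label{eq:lower}
  \norm{I-P}\ge\tfrac12\bigl((2d)^{|1/p-1/2|}-1\bigr).
\end{equation}
Moreover, there is a Sylvester operator with $\kappa\le3$ for which no
projections give the conclusion of Theorem~\ref{thm:sylv} with $K$ smaller than
the right-hand side of \eqref{eq:lower}.
\end{proposition}

\begin{proof}
Let $n=2d$ and $\cW=\C^n\subset\ell^p$. Let $H$ be the $n\times n$ Kronecker power
of $2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, and let
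$A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]\otimes I_d$. Then
$H^2=I$ and $AH=-HA$. For $\cV:=\ker(H-I)$ we have $A\cV=\ker(H+I)$ and
$\cW=\cV\oplus A\cV$.

Put $Z:=2P-I$. In this decomposition, $ZH$ is block triangular with identity
blocks on the diagonal. All entries of $H$ have modulus $n^{-1/2}$, so
\[
  n=\tr(ZH)\le n^{-1/2}\sum_{i,j}|Z_{ij}|
  \le n^{1/2}\,n^{\min\{1/p,\,1-1/p\}}\,\norm Z_p.
\]
The last step is H\"older's inequality, applied to the rows or to the columns of
$Z$. Thus $\norm Z_p\ge n^{|1/p-1/2|}$, and \eqref{eq:lower} follows from
$Z=I-2(I-P)$.

For the last claim take $\cY=\C$, $B=2$ and $\cV'=\cW'=\C$, so that $\kappa\le3$.
Each $X\in\cW$ solves the equation with $C=-(A+2)X\in\cW$. The map
$X\mapsto X_\Pi=(A_\Pi+2)^{-1}\Pi(A+2)X$ is a projection $P$ of $\cW$ onto $\cV$.
Choosing $Y=0$ in \eqref{eq:cea} gives $K\ge\norm{I-P}$.
\end{proof}

\section{Conclusions}

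Rational Krylov projection does not need an inner product. On any complex Banach
space, the Ritz values can be confined to a prescribed pseudospectrum with a loss
that is polynomial in the block size and in the inverse of the level. For
Sylvester equations with disjoint spectra and a constant term of finite rank,
this gives projected equations that are always solvable and quasi-optimal. The
same holds for Stein equations whose coefficients have spectral radius less than
one. In particular, the restriction to $p=2$ in \cite{robol} can be removed, and
the equations from Markov chains can be projected directly in $\ell^\infty$.

The optimal exponents remain open: there is a wide gap between
Theorem~\ref{thm:main} and the examples of Section~\ref{sec:examples}. It also
remains to be seen how the construction behaves in floating point arithmetic, and
whether the contours can be chosen adaptively during the iteration.

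\end{document}
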